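# Conditional Subgradient Optimization with Unbounded Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Larsson, Patriksson and Strömberg proved that the conditional subgradient method, with divergent series step lengths and bounded subgradients, converges in objective value and in distance to the solution set, provided that this set is nonempty and bounded. We determine what can replace this proviso, for finite convex objectives on $\Re^n$ and bounded subgradients. Firstly, the objective values converge without any assumption on the solution set. Secondly, we attach an explicit integer index to every nonempty closed convex set. Convergence in distance holds for all programs with a given solution set and all divergent series rules if and only if the index of that set is zero. For step lengths $a(t+1)^{-q}$, the exact condition is index zero when $0<q<1/2$, and index at most one when $q=1/2$. In particular, boundedness can be omitted for all divergent series rules exactly when $n\le2$, and for the rule $a(t+1)^{-1/2}$ exactly when $n\le3$.

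Keywords: *Convex Programming, Subgradient Methods, Conditional Subgradients, Divergent Series Step Lengths, Recession Cones.*

## 1 Introduction and motivation

The convergence theory for subgradient methods with divergent series step lengths goes back to Ermol'ev (1966) and Polyak (1967). Larsson et al. (1996) extended it to conditional subgradients. Their main theorem assumes a bounded solution set. This assumption fails, for example, in Lagrangean duals with unbounded sets of optimal multipliers. We determine to what extent it is needed.

Throughout, $f:\Re^n\to\Re$ is convex and $X\subseteq\Re^n$ is nonempty, closed and convex. We study the program

[P]
$$f^*=\inf_{x\in X}f(x),$$

whose solution set is denoted by $X^*$. A *conditional subgradient* at $x\in X$ is a vector $\gamma$ such that $f(z)\ge f(x)+\langle\gamma,z-x\rangle$ for all $z\in X$. Starting from $x^0\in X$, the method selects a conditional subgradient $\gamma^t$ at $x^t$ and sets
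$$x^{t+1}=P_X(x^t-\alpha_t\gamma^t),\qquad t=0,1,\dots,\tag{1}$$
where $\alpha_t>0$ and $P_X$ is the Euclidean projection. The usual conditions are
$$\alpha_t\to0,\qquad\sum_t\alpha_t=\infty,\tag{2}$$
$$\sup_t\|\gamma^t\|<\infty.\tag{3}$$

Let $d_C$ denote the distance to a set $C$. Theorem 1 of Larsson et al. (1996) states that (2) and (3) imply $f(x^t)\to f^*$ and $d_{X^*}(x^t)\to0$ if $X^*$ is nonempty and bounded. Their Theorem 2 states that (2) and (3) imply convergence to a point of $X^*$ if $X^*\neq\emptyset$ and $\sum_t\alpha_t^2<\infty$. For the power rules
$$\alpha_t=a(t+1)^{-q},\qquad a>0,\quad0<q\le1,\tag{4}$$
neither theorem covers an unbounded $X^*$ when $q\le1/2$.

We show that $f(x^t)\to f^*$ follows from (2) and (3) alone. Convergence in distance depends on the shape of $X^*$. For a nonempty closed convex set $C$, let $H$ be the subspace parallel to its affine hull, let $\operatorname{codim}C=n-\dim H$, and let
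$$K=\{r\in H\mid C+r\subseteq C\},\qquad B=\Big\{b\in H\ \Big|\ \sup_{x\in C}\langle b,x\rangle<\infty\Big\}$$
be its recession cone and its barrier cone in $H$. We call $C$ *acute* if $\langle b,b'\rangle>0$ for all nonzero $b\in B$ and all nonzero $b'\in\operatorname{cl}B$. The *index* of $C$ is
$$\operatorname{ind}C=\begin{cases}0,&\text{if $K$ is a subspace or }\operatorname{codim}C=0,\\ \operatorname{codim}C-1,&\text{otherwise, if $C$ is acute},\\ \operatorname{codim}C,&\text{otherwise.}\end{cases}$$

A step length sequence is *safe* for $C$ if $d_C(x^t)\to0$ for every program with $X^*=C$ and every run of (1) that satisfies (3). Our main result, Theorem 5, is the following characterization. Its last row is the known square summable case.

| Step lengths | Safe for $C$ if and only if |
|---|---|
| all sequences satisfying (2) | $\operatorname{ind}C=0$ |
| any one rule (4) with $q<1/2$ | $\operatorname{ind}C=0$ |
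| any one rule (4) with $q=1/2$ | $\operatorname{ind}C\le1$ |
| any one rule (4) with $q>1/2$ | no condition |

**Example 1** (Half-lines and sectors)**.** Bounded sets have index zero. A half-line is acute, so its index in $\Re^n$, $n\ge2$, is $n-2$. The rule $(t+1)^{-1/2}$ is therefore safe for a half-line in $\Re^3$ but not in $\Re^4$, while $(t+1)^{-1/3}$ is unsafe already in $\Re^3$. A plane sector in $\Re^3$ with opening angle $\vartheta\in(0,\pi]$ has index zero if $\vartheta>\pi/2$, and index one otherwise. □

Square summable step lengths are treated by Shepilov (1976) and Alber et al. (1998), and conditional $\varepsilon$-subgradients by Larsson et al. (2003). Kiwiel (2004) gives a unified analysis, including devices that keep the iterates bounded. For a constant step length, Dwork et al. (2026) bound $d_{X^*}(x^t)$ in terms of the Hausdorff distance between $X^*$ and a level set. For unbounded $X^*$, that distance may be infinite.

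The work closest to our result on objective values is that of Beretta et al. (2026). For a $G$-Lipschitz objective and a constant step length $\alpha$, they show that the last value exceeds the best one by at most $n\alpha G^2$. They also report an extension to step lengths of order $t^{-1/2}$ on bounded feasible sets. Our Theorem 1 is an adaptation of their argument. Our counterexamples use the known fact that oscillation across a kink can cause a drift along it; see Josz and Lai (2022) and the lower bound of Beretta et al. We are not aware of an earlier characterization like the one in the table.

Section 2 treats general divergent series step lengths, and Section 3 step lengths of order $t^{-1/2}$. Section 4 gives the matching counterexamples and the characterization. Section 5 discusses the scope of the results.

## 2 Divergent series step lengths

### 2.1 Preliminaries

Write (1) as $x^{t+1}=x^t-\alpha_t(\gamma^t+\nu^t)$. Then $\nu^t$ is normal to $X$ at $x^{t+1}$, $\|\nu^t\|\le\|\gamma^t\|$, and $\|x^{t+1}-x^t\|\le\alpha_t\|\gamma^t\|$. Expanding the squares gives, for every $z$,
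$$\|x^{t+1}-z\|^2\le\|x^t-z\|^2-2\alpha_t\langle\gamma^t,x^t-z\rangle-2\alpha_t\langle\nu^t,x^{t+1}-z\rangle+\alpha_t^2\|\gamma^t\|^2.\tag{5}$$
The same inequality holds when all vectors are projected onto a subspace. For $z\in X$ the term containing $\nu^t$ may be dropped, so that
$$\|x^{t+1}-z\|^2\le\|x^t-z\|^2-2\alpha_t\big(f(x^t)-f(z)\big)+\alpha_t^2\|\gamma^t\|^2.\tag{6}$$

Suppose that $X^*\ne\emptyset$, and let $H$, $K$ and $B$ refer to $X^*$. The cones $K$ and $\operatorname{cl}B$ are polar to each other in $H$ (Rockafellar, 1970, Corollary 14.2.1). Hence
$$K^+:=\{p\in H\mid\langle p,r\rangle\ge0\ \ \forall r\in K\}=-\operatorname{cl}B.$$

Iteration $t$ has two *cuts* $(x,g,F)$: the objective cut $(x^t,\gamma^t,f-f^*)$ and the normal cut $(x^{t+1},\nu^t,0)$. For either cut, the affine function $A(z)=F(x)+\langle g,z-x\rangle$ satisfies
$$A(x)=F(x)\ge0,\qquad A\le F\ \text{ on }X,\qquad A\le0\ \text{ on }X^*.\tag{7}$$
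In particular $\langle g,r\rangle\le0$ for $r\in K$, and therefore
$$\langle r,x^{t+1}-x^t\rangle\ge0,\qquad r\in K.\tag{8}$$

**Lemma 1** (Bounded and unbounded runs)**.** *Let $X^*\neq\emptyset$, $\sum_t\alpha_t=\infty$ and $\alpha_t\|\gamma^t\|\to0$.*

*(a) If $\{x^t\}$ is bounded, then $d_{X^*}(x^t)\to0$ and $f(x^t)\to f^*$.*

*(b) If $\{x^t\}$ is unbounded, then $\operatorname{codim}X^*\ge1$ and $K$ is not a subspace.*

*(c) Let $\{x^t\}$ be unbounded, let $X^*$ be acute, and let $w^t$ be the projection of $x^t$ onto $\operatorname{aff}X^*$. Then $w^{t+1}-w^t\in K$ for all $t$. For all large $t$, the unit ball around $w^t$ in $\operatorname{aff}X^*$ is contained in $X^*$.*

**Proof.** Choose a closed ball of $\operatorname{aff}X$ contained in $X$, with centre $z_0$ and radius $\rho>0$. Let $M$ be the maximum of $f-f^*$ on this ball. For $x^*\in X^*$ and $\lambda\in(0,1]$, put $z=(1-\lambda)x^*+\lambda z_0$.

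Let $g$ be the projection of $\gamma^t$ onto the subspace parallel to $\operatorname{aff}X$. It is a conditional subgradient and yields the same $x^{t+1}$. The point $z+\lambda\rho g/\|g\|$ (or $z$, if $g=0$) is feasible and has value at most $f^*+\lambda M$. Thus
$$\langle g,x^t-z\rangle\ge\lambda\rho\|g\|+f(x^t)-f^*-\lambda M.$$
As soon as $\alpha_t\|\gamma^t\|\le2\lambda\rho$, it follows that
$$\|x^{t+1}-z\|^2\le\|x^t-z\|^2-2\alpha_t\big(f(x^t)-f^*-\lambda M\big).\tag{9}$$

(a) We follow Ermol'ev's classical argument. Let $Q\subseteq X$ be a compact convex set containing the iterates, $z_0$ and a solution, and let $Q^*=Q\cap X^*$. Given $\delta>0$, take $\lambda$ so small that $\lambda\operatorname{diam}Q\le\delta$, and that $d_{Q^*}(x)\le\delta$ whenever $x\in Q$ and $f(x)\le f^*+\lambda(M+1)$. The set $Z=(1-\lambda)Q^*+\lambda z_0$ satisfies $|d_Z-d_{Q^*}|\le\delta$.

Let $t$ be large. If $f(x^t)>f^*+\lambda(M+1)$, then (9) gives $d_Z(x^{t+1})^2\le d_Z(x^t)^2-2\lambda\alpha_t$. Otherwise $d_Z(x^{t+1})\le3\delta$. The second case occurs infinitely often, since $\sum_t\alpha_t=\infty$. Hence eventually $d_Z(x^t)\le3\delta$ and $d_{X^*}(x^t)\le4\delta$. The values converge because $f$ is uniformly continuous on bounded sets.

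(b) Use (9) with $\lambda=1$. If $X^*$ had an interior point, we could take $M=0$ and the iterates would be bounded.

In general, for large $t$ the distance to $z_0$ can increase only when $f(x^t)\le f^*+M$. So the iterates in this level set are unbounded. Along a subsequence, $\|x^t\|\to\infty$ and $x^t/\|x^t\|$ tends to a unit vector $r_0$ in the recession cone of the level set. That cone is $K$ (Rockafellar, 1970, Theorems 8.2 and 8.7). By (8), $\langle r,r_0\rangle\ge0$ for all $r\in K$, so $-r_0\notin K$.

(c) Assume that $0\in X^*$. By (8), $w^{t+1}-w^t\in K^+$, and acuteness gives $K^+\subseteq K$. The sequence $\langle r_0,w^t\rangle$ is nondecreasing and unbounded, so $\|w^t\|\to\infty$.

Fix $h\in H$ and suppose that $w^t+h\notin X^*$ for infinitely many $t$. Let $\sigma$ be the support function of $X^*$. For these $t$, separation gives unit vectors $b^t\in B$ with
$$0\le\sigma(b^t)\le\langle b^t,w^t+h\rangle\le\|w^0+h\|,$$
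where the last inequality uses $w^t-w^0\in K$. Pass to a subsequence with $b^t\to b$ and $w^t/\|w^t\|\to p\in K^+$. Then $b\in B$, since $\sigma$ is lower semicontinuous, and $\langle b,-p\rangle=0$. This contradicts acuteness. Thus $w^t+h\in X^*$ for all large $t$. Apply this to the vertices of a cube in $H$ containing the unit ball. □

### 2.2 Method analysis

We begin with the objective values. The use of last visits to level sets and of obtuse angles is due to Beretta et al. (2026, Section 4).

**Theorem 1** (Convergence in value)**.** *Under (2) and (3), $f(x^t)\to f^*$. The set $X^*$ may be unbounded or empty, and $f^*$ may be $-\infty$.*

**Proof.** Write $f_t=f(x^t)$, and let $G>0$ bound the norms $\|\gamma^t\|$. If $\liminf f_t>f(z)$ for some $z\in X$, then (6) and (2) make $\|x^t-z\|^2$ eventually negative. Hence $\liminf f_t=f^*$. It therefore suffices to show that
$$f_t\le f_s+2n\varepsilon\quad\text{for }t>s,\qquad\text{where }\varepsilon=G^2\sup_{k\ge s}\alpha_k.$$

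Suppose that this fails for some $t$. For $i=0,\dots,n$, let $k_i$ be the last index $k\in[s,t]$ with $f_k\le f_s+2i\varepsilon$. Then $k_i<t$. Since $f_{k+1}-f_k\le\langle\gamma^{k+1},x^{k+1}-x^k\rangle\le\varepsilon$ for $k\ge s$, we have $f_{k_i}>f_s+(2i-1)\varepsilon$.

Let $i<j$. Then $f_k\ge f_{k_j}>f_{k_i}+\varepsilon$ for $k_j\le k\le t$. Sum (6) over $k_j\le k<t$, first with $z=x^{k_j}$ and then with $z=x^{k_i}$. With $S>0$ the sum of these step lengths, we get
$$\|x^t-x^{k_j}\|^2\le\varepsilon S,\qquad\|x^t-x^{k_i}\|^2-\|x^{k_j}-x^{k_i}\|^2<-\varepsilon S.$$
Adding gives $\langle x^{k_i}-x^t,x^{k_j}-x^t\rangle<0$. Also $\langle\gamma^t,x^{k_i}-x^t\rangle\le f_{k_i}-f_t<0$ for every $i$. We have found $n+2$ vectors in $\Re^n$ with pairwise negative inner products, which is impossible. □

The next theorem weakens both boundedness assumptions in Theorem 1 of Larsson et al. (1996). For normalized steps without constraints, the cases where $X^*$ is bounded or has an interior point are classical (Shor, 1985, Chapter 2).

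**Theorem 2** (Convergence to a solution set of index zero)**.** *Let $X^*\ne\emptyset$ and $\operatorname{ind}X^*=0$. If $\sum_t\alpha_t=\infty$ and $\alpha_t\|\gamma^t\|\to0$, then $d_{X^*}(x^t)\to0$ and $f(x^t)\to f^*$.*

**Proof.** By Lemma 1, we may assume that the iterates are unbounded and that $X^*$ is acute and of codimension one. Choose orthogonal coordinates $x=(w,y)$, $y\in\Re$, with $\operatorname{aff}X^*=\{y=0\}$. Write $\gamma^t=(p_t,s_t)$ and $\nu^t=(p'_t,s'_t)$.

By Lemma 1(c) and (7), there is a $T$ such that, for $t\ge T$, we have $(w^t,0)\in X^*$ and
$$\|p_t\|\le s_ty^t,\qquad\|p'_t\|\le s'_ty^{t+1}.$$
Since $y^{t+1}+\alpha_ts'_t=y^t-\alpha_ts_t$, it follows that
$$|y^{t+1}|\le|y^t-\alpha_ts_t|\le\max\{|y^t|,\alpha_t\|\gamma^t\|\}.$$
Thus $y^t\to0$ unless $\liminf|y^t|>0$.

In the latter case $y^t$ eventually has constant sign, say positive. Then $s_t,s'_t\ge0$, the sequence $y^t$ is nonincreasing, and $\|w^{t+1}-w^t\|\le y^t(y^t-y^{t+1})$. This makes the iterates bounded, a contradiction. Hence $d_{X^*}(x^t)=|y^t|\to0$.

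A finite convex function that is constant on a half-line is nonincreasing in that direction from every point (Rockafellar, 1970, Theorem 8.6). Since $w^t-w^T\in K$, we obtain $f^*\le f(x^t)\le f(w^T,y^t)\to f^*$. □

## 3 Step lengths of order $t^{-1/2}$

### 3.1 Preliminaries

In this section $X^*\neq\emptyset$, (2) and (3) hold, and $\alpha_t=O(t^{-1/2})$. Let $G>0$ bound the norms $\|\gamma^t\|$. Replace $f(x)$ by $(f(\lambda x)-f^*)/(\lambda G)$, $X$ by $X/\lambda$, and $\alpha_t$ by $\alpha_tG/\lambda$, with $\lambda$ large. We may then assume that
$$f^*=0,\qquad\|\gamma^t\|\le1,\qquad\alpha_t\le\bar\alpha_t:=(t+1)^{-1/2}.\tag{10}$$
In particular $\sum_{t<N}\alpha_t\le2\sqrt N$.

The first lemma will bound the drift caused by a family of cuts in terms of the range of their slopes.

**Lemma 2** (A summation estimate)**.** *Let $J$ be a finite set of iteration indices, and let $e_t,y_t,s_t>0$ for $t\in J$. Suppose that $\Lambda\ge1$ and $Y,\sigma,\Omega,\tau\ge0$ satisfy, for all $t,t'\in J$ and all integers $N\ge1$,*
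$$y_t\le Y\bar\alpha_t,\qquad\sigma+e_t/y_t\le s_t\le\sigma+\Omega,$$
$$(s_t-s_{t'})y_t\ge e_t-\Lambda e_{t'},\qquad\sum_{t\in J,\,t<N}\alpha_t\le\tau\sqrt N.$$
*Then $\sum_{t\in J}\alpha_te_t\le4\tau Y\Omega\ell$, where $\ell=\lceil\log_2(4\Lambda)\rceil$.*

**Proof.** Consider the nonempty sets $J_j=\{t\in J\mid2^{-j-1}<e_t\le2^{-j}\}$, where $j$ is an integer. Let $\delta_j$ be the maximum of $e_t/y_t$ on $J_j$, attained at $t_j$. For $t\in J_j$ we have $\sqrt{t+1}\le Y/y_t\le2^{j+1}Y\delta_j$. Hence $\sum_{t\in J_j}\alpha_te_t\le2\tau Y\delta_j$.

If $j'\ge j+\ell$, then $\Lambda e_{t_{j'}}\le e_{t_j}/2$, so $s_{t_j}-s_{t_{j'}}\ge\delta_j/2$. Also $s_{t_j}-\sigma\ge\delta_j$. By telescoping, the sum of the $\delta_j$ over each residue class modulo $\ell$ is at most $2\Omega$. Summing over the classes gives the result. □

We say that [P] has a *kink* if there are a unit vector $u\perp H$ and a number $\zeta>0$ such that $f(x)\ge\zeta|\langle u,x-x^*\rangle|$ on $X$. This property does not depend on the choice of $x^*\in X^*$.

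**Lemma 3** (Small subgradients in the absence of a kink)**.** *If* [P] *has no kink, then $\sum_{t<N}\alpha_t(\|\gamma^t\|+\|\nu^t\|)=o(\sqrt N)$.*

**Proof.** Assume that $0\in X^*$. The function $\chi(g)=\sup_{x\in X}(\langle g,x\rangle-f(x))$ is nonnegative, convex and lower semicontinuous. Let $D=\{g\mid\chi(g)=0,\ \|g\|\le1\}$, which contains $0$. If $\pm g\in D$ with $g\neq0$, then $f\ge|\langle g,\cdot\rangle|$ on $X$. This forces $g\perp H$ and gives a kink. Hence $0$ is an extreme point of $D$.

We have $\chi(\gamma^t)\le\langle\gamma^t,x^t\rangle$ and $\chi(\nu^t)\le\langle\nu^t,x^{t+1}\rangle$. By (5),
$$\|x^N\|^2+2\sum_{t<N}\alpha_t\big(\chi(\gamma^t)+\chi(\nu^t)\big)\le\|x^0\|^2+1+\ln N.$$
Let $\mu_N$ be the measure on the unit ball that puts mass $\alpha_t/\sqrt N$ at each of $\gamma^t$ and $\nu^t$, for $t<N$. Its total mass is at most 4. The last inequality shows that $\int\chi\,d\mu_N\to0$ and that $\int g\,d\mu_N=(x^0-x^N)/\sqrt N\to0$.

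Every weak limit point $\mu$ is therefore concentrated on $D$ and satisfies $\int g\,d\mu=0$. A probability measure on a compact convex set whose barycentre is an extreme point is the point mass at that point (Phelps, 2001, Proposition 1.4). So $\mu$ is concentrated at $0$. By weak compactness, $\int\|g\|\,d\mu_N\to0$. □

### 3.2 Method analysis

**Theorem 3** (Convergence to a solution set of index at most one)**.** *Let $X^*\neq\emptyset$ and $\operatorname{ind}X^*\le1$. If (2) and (3) hold and $\alpha_t=O(t^{-1/2})$, then $d_{X^*}(x^t)\to0$.*

**Proof.** Assume (10), and suppose that the conclusion fails. By Lemma 1 the iterates are unbounded. By Theorem 2, either $\operatorname{codim}X^*=1$, or $\operatorname{codim}X^*=2$ and $X^*$ is acute.

We first select windows of iterations in which the distance to a solution grows by a fixed factor. Parts 2 and 3 attribute this growth to certain cuts close to a hyperplane. Part 4 shows that these cuts cannot produce it.

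*Part 1: the windows.* A window consists of indices $T<T'$, a point $x^*\in X^*$ and a number $R\ge\|x^T-x^*\|$. Here $T'$ is the first index after $T$ with $\|x^{T'}-x^*\|>(1+\kappa)R$. We construct a sequence of windows with $T\to\infty$ and with fixed $\kappa\in(0,1]$ and $\rho>0$. In each window, $R\ge\kappa$ and $X^*$ contains the ball of radius $\rho$ around $x^*$ in $\operatorname{aff}X^*$.

In codimension one, fix $x^*\in\operatorname{ri}X^*$ and take $\kappa=1$ and $R=\max\{T,\|x^T-x^*\|\}$. Then $R\to\infty$.

In codimension two, let $\delta_t$ be the distance from $x^t$ to $\operatorname{aff}X^*$. Let $x^*$ be the projection of $x^T$ onto $\operatorname{aff}X^*$, and let $R=\delta_T$. By Lemma 1(c), we may take $\rho=1$ when $T$ is large, and $\delta_t\not\to0$. The same lemma gives $x^*\in x_1^*+K$, where $x_1^*$ belongs to the first window. We choose $T$ so that
$$\delta_t\ge R/2,\qquad T\le t\le T'.\tag{11}$$
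This can be done in each of the three possible situations.

- If $\delta_t$ has a finite positive limit, take $\kappa$ below that limit and any large $T$.
- If $\delta_t\to\infty$, take $\kappa=1$ and large indices $T$ with $\delta_T=\min_{t\ge T}\delta_t$.
- Otherwise choose $\liminf\delta_t<\delta'<\delta''<\limsup\delta_t$, and $\kappa\le\min\{1,\delta'\}$ with $(1+\kappa)\delta'<\delta''$. There are arbitrarily late intervals $[T,T'']$ on which $\delta_t\ge\delta'$, with $\delta_{T-1}<\delta'$ and $\delta_{T''}\ge\delta''$. Then $R\to\delta'$, so eventually $T'\le T''$ and (11) holds.

From now on, limits refer to the sequence of windows, and implied constants do not depend on the window. We discard finitely many windows whenever convenient.

In each window, move the origin to $x^*$. Then $\|x^t\|\le3R$ for $T\le t\le T'$. Put
$$\theta=\kappa^3/24,\qquad\varepsilon=(T')^{-1/2},\qquad\bar x=x^{T'-1}.$$
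Since $\|x^{T'}\|>\|\bar x\|$, inequality (6) gives $f(\bar x)\le\varepsilon$. Choose a unit vector $u\perp H$ and a point $z\in X\cap u^\perp$ according to three cases.

- **Case I:** codimension one. Let $u$ be normal to $H$, and $z=0$.
- **Case II:** codimension two, with a kink. Let $u$ be a fixed kink direction, and $z=0$.
- **Case III:** codimension two, without a kink. Let $u$ be orthogonal to $H$ and $\bar x$, and $z=\theta\bar x$.

Write points as $x=w+yu$ and cut vectors as $g=p+su$, with $w,p\perp u$. For a cut at $x$, define
$$c=-A(0)\ge0,\qquad e=-A(w)=sy-F(x).$$
Then $\langle p,w\rangle=c-e$.

Let $L=13/\rho+4/\kappa$. For every cut, and every iterate $\hat w+\hat yu$ of the window with $|\hat y|\le R/4$, we claim that
$$\|p\|\le L\big(c+|\langle p,\hat w\rangle|\big).\tag{12}$$
By (7), the component $p_H$ of $p$ in $H$ satisfies $\rho\|p_H\|\le c$. In Case I this gives $\|p\|\le Lc$. In the other cases $H^\perp\cap u^\perp$ is a line, and by (11) the component of $\hat w$ on this line has length at least $R/4$. Hence $\|p-p_H\|R/4\le|\langle p,\hat w\rangle|+3R\|p_H\|$, and (12) follows.

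*Part 2: iterations far from the hyperplane $u^\perp$.* We show that there is a number $Y=O(R)$, with $Y=O(1)$ in Case II, such that for $T\le t<T'$,
$$|y^{t+1}|>Y\bar\alpha_t\quad\Longrightarrow\quad\|x^{t+1}-z\|^2\le\|x^t-z\|^2+6\theta\varepsilon\alpha_t.\tag{13}$$
Consider the objective cut, and put $\Delta=\langle\gamma^t,x^t-z\rangle=f(x^t)-A(z)$. If the right-hand inequality in (13) fails, then (5) gives
$$\alpha_t\|\gamma^t\|^2-2\Delta>6\theta\varepsilon.\tag{14}$$
In Case II this implies $\zeta|y^t|\le f(x^t)\le\Delta\le\alpha_t$, so $Y=1+1/\zeta$ suffices.

In Cases I and III we have
$$\Delta\ge\theta\|p\|/L-2\theta\varepsilon.\tag{15}$$
In Case I this follows from $\Delta\ge c\ge\|p\|/L$. In Case III, (12) applied at $\bar x$ gives $\|p\|\le L(2c+|A(\bar x)|)$. Since $A(\bar x)\le\varepsilon$, we also have
$$\Delta\ge(1-\theta)c-\theta A(\bar x)\ge\theta\big(2c+|A(\bar x)|\big)-2\theta\varepsilon,$$
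which proves (15).

Together, (14) and (15) give $\alpha_t\|\gamma^t\|^2>2\theta\|p\|/L+2\theta\varepsilon$. Hence $\gamma^t\ne0$ and
$$\|p\|\le\frac{L}{2\theta}\alpha_t\|\gamma^t\|^2,\qquad|\Delta|\le\alpha_t\|\gamma^t\|^2.$$
We may assume that $L\alpha_t\le\theta$, so that $|s|\ge\|\gamma^t\|/2$. From $sy^t=\Delta-\langle p,w^t-z\rangle$ and $\|w^t-z\|\le4R$, we obtain $|y^t|\le(2+4LR/\theta)\alpha_t$. Thus $Y=3+4LR/\theta$ suffices.

*Part 3: iterations close to the hyperplane.* Let $T\le t<T'$ and $|y^{t+1}|\le Y\bar\alpha_t$. Both cuts of this iteration are taken at points with $|y|\le(Y+1)\bar\alpha_t\le R/4$. By (12), each satisfies $\|p\|\le L(2c+|e|)$. In all three cases, each also satisfies $A(z)\le-(1-\theta)c+\theta\varepsilon$.

Project (5) onto $u^\perp$, and note that $-\langle p,w-z\rangle=e+A(z)$. Since $\|p\|\le1$ and $L\alpha_t\le\theta\le1/4$, each cut contributes to $\|w^{t+1}-z\|^2-\|w^t-z\|^2$ at most
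$$\alpha_t\big(2e+2A(z)+\alpha_t\|p\|^2\big)\le\alpha_t\big(2e+|e|-c+2\theta\varepsilon\big).$$
Call such a cut *critical* if $c<3e$. The quantity $2e+|e|-c$ is at most $3e$ for a critical cut, and is nonpositive otherwise. Let $S$ be the sum of $\alpha_te$ over all critical cuts of the window.

Define
$$V_t=\|w^t-z\|^2+\max\{(y^t)^2,Y^2\bar\alpha_t^2\}.$$
If $|y^{t+1}|>Y\bar\alpha_t$, then $V_{t+1}=\|x^{t+1}-z\|^2\le V_t+6\theta\varepsilon\alpha_t$ by (13). Otherwise $V_{t+1}-V_t\le\|w^{t+1}-z\|^2-\|w^t-z\|^2$. Summing over the window and using $\varepsilon\sum_{t<T'}\alpha_t\le2$ gives
$$\|x^{T'}-z\|^2-\|x^T-z\|^2\le Y^2\bar\alpha_T^2+12\theta+3S.$$
Since $\|z\|\le\kappa R/4$, the left-hand side is at least $\kappa R^2$. Moreover $12\theta\le\kappa R^2/2$ and $Y^2\bar\alpha_T^2=o(R^2)$. Therefore
$$S\ge\big(\kappa/6-o(1)\big)R^2.\tag{16}$$

*Part 4: the critical cuts.* A critical cut has $sy\ge e>0$ and $\|p\|\le7Le$. Divide these cuts into four classes, according to their type and the sign of $y$. By symmetry it suffices to consider a class with $y>0$. Its cuts share the same function $F$.

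Take two cuts in the class, the second marked by primes. Then $-A'(w)=c'-\langle p',w\rangle\le\Lambda e'$, where $\Lambda=3+21LR$. Consequently,
$$sy-e=F(x)\ge A'(x)\ge s'y-\Lambda e'.$$
Lemma 2 thus applies, with $Y+1$ in place of $Y$, for any $\sigma\ge0$ such that $\sigma\langle u,\cdot\rangle\le F$ on $X$. We may always take $\tau=2$, and $\ell=O(\ln(R+2))$.

In Case I, take $\sigma=0$ and $\Omega=1$. The class contributes $O(R\ln R)=o(R^2)$ to $S$, because $R\to\infty$.

In Case II, let $\sigma$ be the largest number in $[0,1]$ such that $\sigma\langle u,x-x_1^*\rangle\le F(x)$ on $X$. Since $e\le(Y+1)\bar\alpha_T$ and $Y=O(1)$, the quantities $c$ and $p$ tend to zero uniformly over the class. As $x^*-x_1^*\in K$, we have $A(x_1^*)\ge A(x^*)=-c$. Thus
$$\langle g,x-x_1^*\rangle\le F(x)+c,\qquad x\in X.$$
This inequality does not depend on the choice of origin. Passing to the limit for each fixed $x$ shows that every limit point of the slopes $s$ is at most $\sigma$. We can therefore take $\Omega=o(1)$, and the contribution is $o(R^2)$.

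In Case III, take $\sigma=0$ and fix $\eta>0$. For the cuts with $\|g\|\le\eta$, take $\Omega=\eta$. For the others, take $\Omega=1$ and
$$\tau=\frac1\eta\sup_{N>T}\frac1{\sqrt N}\sum_{t<N}\alpha_t\big(\|\gamma^t\|+\|\nu^t\|\big),$$
which tends to zero by Lemma 3. Since $R\ge\kappa$, the contribution is at most $(\eta+o(1))\,O(R^2)$, with the implied constant independent of $\eta$. As $\eta$ is arbitrary, it is $o(R^2)$.

In every case $S=o(R^2)$, contradicting (16). □

## 4 Necessity of the conditions

### 4.1 Preliminaries

The counterexamples combine an oscillation in one or two coordinates with a slow movement in the remaining ones. We first construct the path of that movement.

**Lemma 4** (An escape path)**.** *Let $C$ be closed and convex, with $0\in C$ and $\operatorname{ind}C\ge m\ge1$. Let $W\supseteq C$ be a subspace of codimension $m$. There are points $a_0,a_1,\dots$ and a vector $r$ in $W$ such that*

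*(a) $\langle r,\cdot\rangle$ and each $\langle a_{i+1}-a_i,\cdot\rangle$ are bounded below on $C$;*

*(b) $\langle r,a_i\rangle\to\infty$;*

*(c) $\sup_id_C(a_i)<\infty$, and $d_C(a_i)\ge1$ for infinitely many $i$.*

**Proof.** In this proof, $B$ and $K^+$ are formed in $W$ instead of $H$. Since $\operatorname{ri}K^+\subseteq-B$, property (a) holds if $r$ and all nonzero increments belong to $\operatorname{ri}K^+$.

The sets $K$ and $\operatorname{ri}K^+$ intersect. Otherwise some nonzero $v\in W$ would satisfy $\langle v,\cdot\rangle\ge0$ on $K$ and $\langle v,\cdot\rangle\le0$ on $K^+$, giving $v\in K^+$ and $\|v\|^2\le0$. As $K$ is not a subspace, $0\notin\operatorname{ri}K^+$. Choose a unit vector $r\in K\cap\operatorname{ri}K^+$. Note that adding an element of $K$ to a point does not increase $d_C$.

Suppose first that $K^+\not\subseteq K$, and choose $p\in(\operatorname{ri}K^+)\setminus K$. The function $d_C$ is unbounded on every half-line with direction $p$ (Rockafellar, 1970, Theorem 8.2). Starting at $0$, alternately add $r$ and move in the direction $p$ until $d_C=1$. Since $\langle r,p\rangle\ge0$, both (b) and (c) hold.

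Suppose next that $K^+\subseteq K$. Then $W=H$, since a nonzero vector of $W\cap H^\perp$ would belong to $K^+\setminus K$. Thus $\operatorname{codim}C=m$, and $C$ is not acute. Choose unit vectors $b\in B$ and $p\in K^+$ with $\langle b,p\rangle\ge0$. Take $a_0$ with $\langle b,a_0\rangle=\sup_C\langle b,\cdot\rangle+3$, and set
$$a_{i+1}=a_i+p+2^{-i}r.$$
The increments lie in $K\cap\operatorname{ri}K^+$, and $\langle b,a_i\rangle\ge\sup_C\langle b,\cdot\rangle+1$. This gives (c). The function $\langle p,\cdot\rangle$ is nonnegative and not identically zero on $K^+$, so it is positive at $r$. This gives (b). □

Next we construct the oscillation. The margins $\mu_k$ in the lemma leave room for the slow movement.

**Lemma 5** (An oscillation with margins)**.** *Let $\alpha_t$ be given by (4), with either $m=1$ and $q<1/2$, or $m=2$ and $q=1/2$. There are consecutive finite blocks $I_0,I_1,\dots$ partitioning the iteration indices, nonzero points $y^t\in\Re^m$, convex $\sqrt2$-Lipschitz functions $\varphi_k$ on $\Re^m$ with $\varphi_k(0)\le0$, and a bounded sequence of numbers $\mu_k>0$, such that*

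*(a) $(y^t-y^{t+1})/\alpha_t\in\partial\varphi_k(y^t)$ for $t\in I_k$;*

*(b) $\varphi_k(y^t)-\mu_k\ge\max\{\varphi_j(y^t),\|y^t\|/2\}$ for $t\in I_k$ and $j\ne k$;*

*(c) $\sum_k\mu_k\sum_{t\in I_k}\alpha_t=\infty$.*

**Proof.** *Amplitudes and blocks.* Put $\beta_t=\sum_{j\ge0}(-1)^j\alpha_{t+j}$. Since the sequence $\alpha_t$ is convex and decreasing, $\beta_t$ is positive and nonincreasing. Also $\beta_t+\beta_{t+1}=\alpha_t$, so $\alpha_t/2\le\beta_t\le\alpha_t$.

Choose an integer $Q$ with $Q^q\ge200$, and let $I_k=\{t\mid Q^k\le t+1<Q^{k+1}\}$. Let $t_k$ be the last index of $I_k$, and put $b_k=\beta_{t_k}$. Then $b_{k+1}\le b_k/100$, and $b_k\sum_{t\in I_k}\alpha_t$ is at least a positive constant times $Q^{(1-2q)k}$.

*Directions.* Write $l=k+k_0$, where $k_0$ is a large integer, and define
$$N_k=1+l^{-1/4},\qquad g_k=\begin{cases}\sqrt{N_k},&m=1,\\ \sqrt{N_k}\,(\cos\sqrt l,\sin\sqrt l),&m=2,\end{cases}\qquad d_k=\|g_k-g_{k+1}\|^2.$$
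As $l\to\infty$, we have $d_k\sim l^{-5/2}/64$ for $m=1$ and $d_k\sim1/(4l)$ for $m=2$. Hence (c) holds with $\mu_k=b_kd_k/20$.

If $k_0$ is large enough, then for all $j>k$,
$$d_k\le\tfrac14,\qquad d_j\le2d_k,\qquad\|g_k\pm g_j\|^2+\tfrac12(N_{k+1}-N_j)\ge\tfrac9{10}d_k.\tag{17}$$
The first two inequalities follow from the asymptotics. For $m=1$, the third follows from monotonicity. For $m=2$, let $\vartheta=\sqrt{j+k_0}-\sqrt l$. If $\vartheta\le\pi/2$, then $\|g_k+g_j\|^2\ge2$ and
$$\|g_k-g_j\|^2\ge4\sin^2\big((\sqrt{l+1}-\sqrt l)/2\big)\sim1/(4l).$$
If $\vartheta>\pi/2$, then
$$N_{k+1}-N_j\ge(l+1)^{-1/4}-(l+3\sqrt l)^{-1/4}\sim\tfrac34l^{-3/4}.$$
This proves (17). In particular, $b_jd_j\le b_kd_k/50$ for $j>k$, and $\sum_{i\ge k}b_id_i\le\frac{21}{20}b_kd_k$.

*Functions and points.* Let $\lambda_k=\beta_{t_k+1}/\alpha_{t_k}\in(0,1/2]$, and set
$$c_k=\tfrac12\sum_{i\ge k}b_i\big(N_i-N_{i+1}+\tfrac23d_i\big),\qquad A_k(y)=\langle g_k,y\rangle-c_k,$$
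$$S_k=(1-\lambda_k)A_k+\lambda_k\big(A_{k+1}+b_kd_k/6\big),$$
$$\varphi_k(y)=\max\{A_k(y),A_k(-y),S_k(y),S_k(-y)\}.$$
These functions are $\sqrt2$-Lipschitz, and $c_k\ge b_kd_k/3$ gives $\varphi_k(0)\le0$. For $t\in I_k$, let $y^t=(-1)^t\beta_tg_k$.

Fix $t\in I_k$, write $\beta=\beta_t\ge b_k$, and define $E_j^\pm=A_k(\beta g_k)-A_j(\pm\beta g_k)$. Then
$$2E_j^\pm=\beta\|g_k\mp g_j\|^2+\beta(N_k-N_j)-2(c_k-c_j).\tag{18}$$
For $j>k$, the right-hand side equals
$$\beta\|g_k\mp g_j\|^2+\sum_{i=k}^{j-1}(\beta-b_i)(N_i-N_{i+1})-\tfrac23\sum_{i=k}^{j-1}b_id_i.$$
Since $\beta-b_i\ge b_k/2$ for $i>k$, (17) shows that this is at least $(\frac9{10}-\frac7{10})b_kd_k$. For $j<k$, use $\beta\le b_i$ for $i<k$ in (18). Altogether,
$$E_j^\pm\ge b_kd_k/10\ \ (j>k),\qquad E_j^\pm\ge b_jd_j/3\ \ (j<k),\qquad E_k^+=0,\qquad E_k^-=2\beta N_k.$$

The corresponding difference for $S_j$ is
$$A_k(\beta g_k)-S_j(\pm\beta g_k)=(1-\lambda_j)E_j^\pm+\lambda_j\big(E_{j+1}^\pm-b_jd_j/6\big).$$
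For $j>k$ it is at least $b_kd_k/10-b_jd_j/12\ge\mu_k$. For $j<k$ it is at least $b_jd_j/12\ge\mu_k$. For $j=k$ and the minus sign, it is positive. For $j=k$ and the plus sign, it is nonnegative and vanishes at $t=t_k$, because (18) gives $E_{k+1}^+\ge b_kd_k/6$, with equality when $\beta=b_k$.

Thus $\varphi_k(y^t)=A_k(\beta g_k)\ge\varphi_j(y^t)+\mu_k$ for $j\neq k$. The vector $(y^t-y^{t+1})/\alpha_t$ equals $(-1)^tg_k$ for $t<t_k$, and $(-1)^t((1-\lambda_k)g_k+\lambda_kg_{k+1})$ for $t=t_k$. In both cases it is the gradient of an active piece of $\varphi_k$, which proves (a).

Finally, $c_k\le b_k(N_k-1+d_k)/2$. Hence
$$\varphi_k(y^t)-\mu_k\ge\beta(N_k+1)/2-\beta d_k\ge\|y^t\|/2,$$
which completes (b). □

### 4.2 The characterization

**Theorem 4** (Failure of convergence in distance)**.** *Let $C\subseteq\Re^n$ be nonempty, closed and convex, and let $\alpha_t$ be given by (4). Suppose that $q<1/2$ and $\operatorname{ind}C\ge1$, or that $q=1/2$ and $\operatorname{ind}C\ge2$. Then there are a convex Lipschitz function $f$ whose set of minimizers is $C$, and a run of (1) with $X=\Re^n$, such that $\limsup_td_C(x^t)\ge1$.*

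**Proof.** Let $m=1$ in the first case and $m=2$ in the second. Assume that $0\in C$, apply Lemmas 4 and 5, and write $x=(w,y)\in W\times\Re^m$. The convex set $U=\{w\in W\mid d_C(w)\le\sup_id_C(a_i)\}$ contains $C$ and the polygonal path through the points $a_i$.

We let $w^t$ follow this path from $w^0=a_0$, skipping segments of length zero. Suppose that block $I_k$ starts on the segment $[a_i,a_{i+1}]$, at distance $h>0$ from $a_{i+1}$. Let $v$ be the unit direction of the segment. By Lemma 4(a), $\omega=\inf_U\langle v,\cdot\rangle$ is finite. Define
$$\eta_k=\min\left\{\frac{\mu_k}{1+\langle v,a_{i+1}\rangle-\omega},\ \frac{h}{\sum_{t\in I_k}\alpha_t}\right\},$$
$$w^{t+1}=w^t+\alpha_t\eta_kv\quad(t\in I_k),\qquad\Phi_k(w,y)=\varphi_k(y)-\eta_k\big(\langle v,w\rangle-\omega\big).$$
By Lemma 5(c), each segment is completed after finitely many blocks. Thus every $a_i$ is visited, and $\langle r,w^t\rangle\to\infty$.

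Let $x^t=(w^t,y^t)$. The term subtracted in $\Phi_k$ is nonnegative on $U$ and at most $\mu_k$ on its own segment. Hence $\Phi_k\le0$ on $C$. By Lemma 5, for $t\in I_k$,
$$\frac{x^t-x^{t+1}}{\alpha_t}\in\partial\Phi_k(x^t),\qquad\Phi_k(x^t)\ge\max\Big\{\sup_j\Phi_j(x^t),\ \|y^t\|/2\Big\}.\tag{19}$$

It remains to exclude minimizers outside $C$. Let $\xi(w)=\langle r,w\rangle-\inf_C\langle r,\cdot\rangle$ and
$$\psi(w)=\sqrt{d_C(w)^2+\xi(w)^2}-\xi(w).$$
This function is convex, Lipschitz and nonnegative on $W$, and it vanishes exactly on $C$. Since $d_C(w^t)$ is bounded and $\xi(w^t)\to\infty$, we have $\psi(w^t)\to0$. So, for each integer $i\ge1$, only finitely many $t$ satisfy $\psi(w^t)>1/i$. As $y^t\ne0$, there is an $\varepsilon_i\in(0,1]$ such that $\varepsilon_i(\psi(w^t)-1/i)\le\|y^t\|/2$ for all $t$. Define
$$f(w,y)=\max\Big\{\|y\|/2,\ \sup_k\Phi_k(w,y),\ \sup_{i\ge1}\varepsilon_i\big(\psi(w)-1/i\big)\Big\}.$$

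All the functions in this formula are convex, uniformly Lipschitz and nonpositive on $C$. Hence $f$ is finite, convex and Lipschitz. It vanishes on $C$ and is positive elsewhere. By (19), $f(x^t)=\Phi_k(x^t)$ for $t\in I_k$, so $(x^t-x^{t+1})/\alpha_t\in\partial f(x^t)$. Thus $\{x^t\}$ is a run of (1), and $d_C(x^t)\ge d_C(w^t)\ge1$ for infinitely many $t$. □

**Theorem 5** (Exact conditions on the solution set)**.** *Let $C\subseteq\Re^n$ be nonempty, closed and convex.*

*(a) All sequences satisfying (2) are safe for $C$ if and only if $\operatorname{ind}C=0$.*

*(b) A rule (4) with $q<1/2$ is safe for $C$ if and only if $\operatorname{ind}C=0$.*

*(c) A rule (4) with $q=1/2$ is safe for $C$ if and only if $\operatorname{ind}C\le1$.*

*(d) A rule (4) with $q>1/2$ is safe for every $C$.*

**Proof.** Sufficiency in (a) and (b) follows from Theorem 2, and in (c) from Theorem 3. Necessity follows from Theorem 4. Part (d) follows from Theorem 2 of Larsson et al. (1996), quoted in Section 1. □

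**Corollary 1** (Dimension thresholds)**.** *All sequences satisfying (2) are safe for every nonempty closed convex subset of $\Re^n$ if and only if $n\le2$. The rule $a(t+1)^{-1/2}$ is safe for every such set if and only if $n\le3$.*

**Proof.** A set of positive index is either a half-line, whose index is $n-2$, or has dimension at least two and hence index at most $n-2$. The largest index in $\Re^n$ is therefore $\max\{0,n-2\}$. Apply Theorem 5. □

## 5 Conclusion and Discussion

The two conclusions of the classical divergent series theorem depend on the solution set in different ways. With bounded conditional subgradients, convergence in value needs no assumption on that set. Convergence in distance is governed by its index, and the standard rule of order $t^{-1/2}$ tolerates exactly one more unit of index than the more slowly decreasing power rules.

The positive results allow any closed convex feasible set and any conditional subgradients that satisfy the stated bounds. They thus cover the subgradient projection method of Larsson et al. (1996). The counterexamples are unconstrained, so the same characterization holds for the traditional subgradient method. They do use a particular starting point and a particular selection of subgradients.

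For an individual step length sequence that is not a power rule, we have given only sufficient conditions. We have also not studied how fast $d_{X^*}(x^t)$ tends to zero when $X^*$ is unbounded.
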